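# MAXIMUM NORM STABILITY OF WEIGHTED BANDED TOEPLITZ LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the weights in a Tikhonov regularized Toeplitz least squares problem can make the restoration of a bounded, noise-free signal arbitrarily large. We answer this for all real banded Toeplitz matrices in one dimension, with no boundary conditions imposed. The resolution matrix is bounded in the maximum norm, uniformly in the size $n$, the weights, and the regularization parameter, if and only if the factor of the symbol carrying its zeros on the unit circle divides some $z^Q-1$ or is a power of some $z^d\pm1$. Otherwise the worst-case norm is at least a constant multiple of $n^{1/3}$ for infinitely many $n$, and the exponent $1/3$ is best possible. The criterion also holds for periodic boundary conditions and, for centered symmetric blurs, for reflective ones. For symmetric three-point blurs we determine the exact growth exponents, both in $n$ and, on the infinite grid, in the ratio of the extreme weights.

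**Key words.** weighted least squares, Toeplitz matrix, resolution matrix, maximum norm, discrete splines, Diophantine approximation

**AMS subject classifications.** Primary, 65F20, 65F22, 15B05; Secondary, 41A15

## 1. Introduction.

Image reconstruction and nonlinear image restoration lead to problems of the form

$$\min_x\ \|D(Kx-f)\|_2^2+\mu\|x\|_2^2, \tag{1.1}$$

with a Toeplitz blurring matrix $K$, positive weights $D=\operatorname{diag}(d_t)$, and $\mu>0$. Benzi and Ng [2] studied preconditioners for (1.1), motivated by the poor performance of circulant preconditioning when the weights vary widely. We examine what such weights can do to the solution itself.

For exact data $f=K\bar x$, the solution of (1.1) is $R\bar x$, where

$$R=(K^TD^2K+\mu I)^{-1}K^TD^2K=I-\mu(K^TD^2K+\mu I)^{-1} \tag{1.2}$$

is the resolution matrix; see [7]. We always have $\|R\|_2\le1$. Overshoot at individual pixels, however, is measured by $\|R\|_\infty$. By (1.2), this norm also determines whether an entrywise small residual in the normal equations implies an entrywise small error.

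Fix a real symbol $k(z)=k_0+\dots+k_\beta z^\beta$ with $k_0k_\beta\ne0$. Let $K$ be the $n$-by-$(n+\beta)$ Toeplitz matrix given by $(Kx)_t=\sum_jk_jx_{t+j}$, so that nothing is assumed about the signal outside the observed region. Define

$$\Lambda_n=\sup_{D,\mu}\|R\|_\infty\le\sqrt{n+\beta},$$

and call $k$ *stable* if $\sup_n\Lambda_n<\infty$.

Weight-independent bounds for a fixed matrix are classical [1, 15], but their constants depend on that matrix. The closest results that are uniform in the dimension concern splines. Shadrin [14] proved de Boor's conjecture that the orthogonal projector onto polynomial splines is bounded in $L^\infty$ independently of the knots. A shorter proof appears in [8], and kernel estimates in [13]. Keryan and Passenbrunner [9] extended the bound to certain perturbed spaces, including Chebyshevian splines on a fixed interval. Stability of $(z-1)^m$ is the counterpart of Shadrin's theorem for discrete splines [10]. A typical blur, however, annihilates several oscillating sequences, and the associated spaces are not Chebyshevian on long intervals. We know of no earlier treatment of this situation.

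Write $k=us$, where $u$ is monic with all its zeros on the unit circle and $s$ has none there. We show that $k$ is stable exactly when

$$u\ \text{ divides }\ z^Q-1\ \text{ for some }Q,\qquad\text{or}\qquad u=(z^d\pm1)^m\ \text{ for some }d,m. \tag{1.3}$$

For example, a uniform blur of any width is stable, while the same blur applied twice is unstable if the width is at least three. There is also a gap: $\Lambda_n=o(n^{1/3})$ already forces $\Lambda_n=O(1)$.

Section 2 reduces the question to orthogonal projectors, and section 3 derives an energy estimate. Sufficiency of (1.3) is proved in section 4 and necessity in section 5. Section 6 contains the exact exponents for three-point blurs and further examples, and section 7 lists what remains open.

## 2. Reduction to orthogonal projectors.

Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $k$ and on any Diophantine constants in use. Intervals consist of integers, $\|\cdot\|_{p,J}$ is the $\ell^p$ norm on $J$, and $\delta_t$ is a unit sequence. Products of sequences are entrywise. We put $\chi_r(t)=\chi_1(t/r)$, where $\chi_1$ is a fixed smooth function equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$.

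Let $(Zy)_t=y_{t-1}$, $L=k(Z)$, $U=u(Z)$, and $M=\deg u$. The rows of $K$ are $L\delta_1,\dots,L\delta_n$. The sequences $p$ with $Up=0$ form an $M$-dimensional space $\mathcal N$. The operator $s(Z)$ is invertible on $\ell^2(\mathbb Z)$, and its inverse is convolution with an exponentially decaying sequence.

Setting $w_t=\mu/d_t^2$, we have $R=K^T(\operatorname{diag}(w)+KK^T)^{-1}K$. Equivalently, $Rg=Ly$, where $y$ minimizes

$$\|g-Ly\|_2^2+\sum_tw_ty_t^2. \tag{2.1}$$

Here $w_t=\infty$ means $y_t=0$, which applies in particular outside $[1,n]$. Since $K$ has full row rank, $R$ extends continuously to $w\in[0,\infty]^n$.

Fix all entries of $w$ except $w_t$, and let $X$ be the inverse above at $w_t=0$. By the Sherman–Morrison formula, the inverse for general $w_t$ is

$$X-\frac{w_tX_{tt}}{1+w_tX_{tt}}\cdot\frac{X\delta_t\delta_t^TX}{X_{tt}}.$$

Thus $R$ lies on the segment between its values at $w_t=0$ and $w_t=\infty$. Treating each index in turn, we find that $R$ is a convex combination of orthogonal projectors. This representation is known [1, 6], and it gives the following.

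LEMMA 2.1. *Let $R_S$ be the orthogonal projector onto the span of $L\delta_t$, $t\in S$. Then $\Lambda_n=\max_{S\subseteq[1,n]}\|R_S\|_\infty$.*

We shall use the theorem of Demko, Moss, and Smith [5]: the entries of the inverse of a positive definite banded matrix, finite or infinite, decay exponentially, with constants depending only on the bandwidth and on positive upper and lower bounds for the spectrum. If $u=1$, it applies uniformly to all principal submatrices of $KK^T$, so $k$ is stable. From now on $u\neq1$.

For the doubly infinite matrix $K=L^T$, let $\Theta(\kappa)$ be the supremum of $\|R\|_\infty$ over all $\mu$ and all weights with $\sup d_t/\inf d_t\le\kappa$. Such an $R$ is the strong limit of the resolution matrices obtained by keeping finitely many rows. Hence $\Theta(\kappa)\le\sup_n\Lambda_n$, by Fatou's lemma applied to the columns.

Periodic boundary conditions amount to taking periodic weights in the infinite problem and restricting $R$ to periodic sequences. For a centered symmetric blur, reflective conditions arise in the same way from even periodic extensions. In both cases $\|R\|_\infty\le\Theta(\kappa_2(D))$. Conversely, letting the weights of the $\beta$ boundary rows tend to zero recovers our matrix $K$, whatever the boundary conditions. Stability therefore has the same meaning in the periodic and symmetric reflective settings as in ours.

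## 3. A weighted energy estimate.

In this section $u=c^m$, where $c$ has simple zeros, not necessarily roots of unity. We test the equation for $y$ against $ty$. The idea of exploiting weighted positivity of a high-order operator comes from elliptic regularity theory; see Mayboroda and Maz'ya [11].

Put $C=c(Z)$ and, for a finite interval $J$,

$$[v]_J=\max_{0\le i<m}|J|^{\,i+1-m}\,\|C^iv\|_{\infty,J}.$$

With $\nabla=I-Z$, the discrete Leibniz formula reads

$$L(\chi v)=\sum_{i=0}^{\beta}\frac{(-1)^i}{i!}(\nabla^i\chi)\,Z^ik^{(i)}(Z)v.$$

For $i\le m$, the polynomial $k^{(i)}$ is divisible by $c^{m-i}$. Hence, if $|\nabla^i\chi|\lesssim|J|^{-i}$ on $J$ for $0\le i\le\beta$, then

$$|(L(\chi v)-\chi Lv)_t|\lesssim|J|^{-1}[v]_J\qquad\text{whenever }[t-\beta,t]\subseteq J. \tag{3.1}$$

For a real sequence $y$, define

$$J_j=[2^j,2^{j+1}),\qquad E_j=2^{j/2}\|Uy\|_{2,J_j}.$$

Let $j_0\le a<b$, where $j_0$ is large and depends only on $k$. Suppose that $y_t(L^TLy)_t\le0$ on $J_a\cup\dots\cup J_b$. We wish to bound $\sum_{j=a}^b E_j^2$ by quantities at the two ends.

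Choose smooth cutoffs with values in $[0,1]$: $\psi$ rises from $0$ to $1$ on $[5\cdot2^{a-2},7\cdot2^{a-2}]$, and $\chi$ falls from $1$ to $0$ on $[t_*,7\cdot2^{b-2}]$, where $t_*=5\cdot2^{b-2}$. Set

$$v=\psi y,\qquad f=Uv,\qquad F=Lv,\qquad X^2=\sum_{t<2^{b+1}}tf_t^2,\qquad \eta=[y]_{J_a}+E_a.$$

The hypothesis gives $\langle L(t\chi v),Ly\rangle\le0$. This inner product differs from

$$\Phi=\sum_{t\le t_*}(L(tv))_tF_t$$

only through terms with $5\cdot 2^{a-2}<t<2^{a+1}$ or $t_*<t<2^{b+1}$. On the first range, (3.1) bounds the $\ell^2$ norm of $L(tv)$ by $O(2^{a/2}\eta)$, and those of $F$ and $Ly$ by $O(2^{-a/2}\eta)$. On the second, $L(t\chi v)$ has norm $O(2^{b/2}(E_b+[v]_{J_b}))$ and $Ly$ has norm $O(2^{-b/2}E_b)$. Therefore

$$\Phi\le O\big(\eta^2+E_b^2+E_b[v]_{J_b}\big). \tag{3.2}$$

We next bound $\Phi$ from below. For each zero $\rho$ of $k$, let $g^\rho=k_\rho(Z)v$, where $k_\rho(z)=k(z)/(\rho-z)$. Counting zeros with multiplicity, we have

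$$L(tv)=tF-Zk'(Z)v=tF+\sum_\rho Zg^\rho,\qquad \rho g^\rho_t=g^\rho_{t-1}+F_t. \tag{3.3}$$

If $|\rho|=1$, taking squared moduli in the recurrence and summing gives

$$2\operatorname{Re}\sum_{t\le t_*}g^\rho_{t-1}F_t=|g^\rho_{t_*}|^2-\sum_{t\le t_*}F_t^2.$$

If $|\rho|\ne1$, then $g^\rho$ is a fixed polynomial in $Z$ applied to $f$, so it contributes $O(\sum_{t\le t_*}f_t^2)=O(2^{-a}X^2)$ to $\Phi$. With $\Omega=\max_{|\rho|=1}|g^\rho_{t_*}|$, we obtain

$$\sum_{t\le t_*}tF_t^2+\tfrac12\Omega^2\le\Phi+O(2^{-a}X^2). \tag{3.4}$$

Let $\tilde f$ be $f$ truncated to $t\le t_*$. Invertibility of $s(Z)$ gives

$$\|\sqrt t\,\tilde f\|_2\lesssim\|s(Z)(\sqrt t\,\tilde f)\|_2\le\|\sqrt t\,s(Z)\tilde f\|_2+O(\|\tilde f\|_2).$$

The sequence $s(Z)\tilde f$ equals $F$ up to $t_*$, and its later entries contribute $O(E_b)$. Hence $X^2\lesssim\sum_{t\le t_*}tF_t^2+E_b^2+2^{-a}X^2$. For $j_0$ large, (3.2) and (3.4) now yield

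$$X^2+\Omega^2\lesssim\eta^2+E_b^2+E_b[v]_{J_b}. \tag{3.5}$$

It remains to estimate $[v]_{J_b}$. For $|\rho|=1$ and $0<t<2^{b+1}$, the recurrence in (3.3) and the Cauchy–Schwarz inequality give

$$|g_t^\rho|\lesssim(X+\Omega)\big(1+\log(2^{b+1}/t)\big).$$

By Lagrange interpolation at the zeros of $c$, the polynomial $c^{m-1}$ is a linear combination of the $k_\rho$ with $|\rho|=1$, plus a polynomial multiple of $u$. Since $|f_t|\le X$, the same bound holds for $C^{m-1}v$. Its sum over $0<t<2^{b+1}$ is $O(2^b(X+\Omega))$.

Now $v$ vanishes for $t\le0$, and $1/c$ has bounded Taylor coefficients. Inverting $C$ repeatedly therefore shows that $[v]_{J_b}\lesssim X+\Omega$. Inserting this in (3.5) gives $X\lesssim\eta+E_b$, which proves the following.

LEMMA 3.1. *Let $u=c^m$, where $c$ has simple zeros, and let $j_0\le a<b$. If $y_t(L^TLy)_t\le0$ on $J_a\cup\dots\cup J_b$, then*

$$\sum_{j=a}^bE_j^2\lesssim[y]_{J_a}^2+E_a^2+E_b^2.$$

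Reversing the direction of $t$ replaces $k$ by its reversed polynomial, which has the same factor $u$, and shifts indices by at most $\beta$. Our estimates for $t>0$ thus have counterparts for $t<0$.

## 4. Stable symbols.

Assume (1.3). Then $u=c^m$, where either $m=1$ and $c$ divides $z^Q-1$, or $c=z^d\pm1$. The special form of $c$ enters only through an approximation property, which we derive first.

Let $v$ vanish on a subset $T$ of an interval $J$, and put $\sigma=\|Uv\|_{1,J}$. Let $p_0\in\mathcal N$ agree with $v$ at the $M$ points preceding $J$. Inverting $C$ one factor at a time gives $[v-p_0]_J\lesssim\sigma$. We claim that some $p_1\in\mathcal N$ with $[p_1]_J\lesssim\sigma$ agrees on $T$ with $v-p_0$, that is, with $-p_0$.

In the first case, the elements of $\mathcal N$ have period $Q$. There are finitely many sets of residues modulo $Q$. For each, restriction from $\mathcal N$ to that set has a linear right inverse on its range. As $|p_0|\lesssim\sigma$ on $T$, the claim follows.

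In the second case, the residue classes modulo $d$ decouple, and after sign changes $C$ acts on each as a first difference. On each class, let $p_1$ be the polynomial of least degree interpolating $v-p_0$ at the points of $T$, or at $m$ of them if there are more. In the latter event $p_1=-p_0$ on the whole class. An $i$th divided difference at integer nodes is a convex combination of $i$th divided differences at consecutive integers between them [3]. The $i$th Newton coefficient of $p_1$ is therefore $O(\sigma|J|^{m-1-i})$, and the claim follows again. Taking $p=p_0+p_1$, we arrive at the next lemma.

LEMMA 4.1. *Assume (1.3). If $v$ vanishes on $T\subseteq J$, there is $p\in\mathcal N$ vanishing on $T$ with $[v-p]_J\lesssim\|Uv\|_{1,J}$.*

We now pass from sums of squares to sums. The induction below resembles the one used for products of projections in [12], and it ends with a hole-filling argument [16].

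Define the *rank* of a set $T$ as the codimension in $\mathcal N$ of the elements vanishing on $T$. It is at most $M$. If a subset of $T$ has the same rank as $T$, any element of $\mathcal N$ vanishing on that subset vanishes on $T$.

Let $T\subseteq J_a\cup\dots\cup J_b$. Suppose that within this range $y$ vanishes on $T$ and $L^TLy$ vanishes off $T$. We show by induction on the rank $\nu$ of $T$ that $\sum_{j=a}^b E_j\lesssim\max_{a\le j\le b} E_j$.

Starting from $a$, split the indices into consecutive blocks $B_1,\dots,B_N$. Each is the shortest nonempty run whose intervals meet $T$ in a set of rank $\nu$. Any leftover run has smaller rank and is covered by induction. The same holds for a block with its last index removed, if anything remains. Thus

$$h_i:=\sum_{j\in B_i}E_j\lesssim\max_{j\in B_i}E_j.$$

Apply Lemma 4.1 on the union of the intervals of $B_i$. It gives $p\in\mathcal N$, vanishing on all of $T$, such that $[y-p]_{J_j}\lesssim h_i$ for the last index $j$ of $B_i$. For $i<i'$, Lemma 3.1 applied to $y-p$ then yields

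$$\sum_{i<l<i'}h_l^2\lesssim h_i^2+h_{i'}^2. \tag{4.1}$$

Consequently, removing the two end terms from $\sum_{l=i}^{i'}h_l^2$ multiplies it by at most a fixed $\gamma<1$. Iterating, and using (4.1) for the full sum, we get

$$h_l^2\lesssim\gamma^{\min(l-1,\,N-l)}\max_ih_i^2.$$

Summing the square roots completes the induction.

LEMMA 4.2. *Assume (1.3), and let $j_0\le a\le b$. If $y_t(L^TLy)_t=0$ on $J_a\cup\dots\cup J_b$, then $\sum_{j=a}^bE_j\lesssim\max_{a\le j\le b}E_j$.*

We can now estimate a column of $R_S$. Let $T\subseteq\mathbb Z$ be finite or have finite complement, and put

$$Y_T=\{y:\ y=0\text{ on }T,\ Uy\in\ell^2\}.$$

The space $UY_T$ is closed in $\ell^2$: it is either finite-dimensional or defined by linear conditions on finitely many entries. Hence some $y_T\in Y_T$ minimizes $\|\delta_0-Ly\|_2$, and $\xi_T=Uy_T$ satisfies $\|\xi_T\|_2\lesssim1$.

Optimality gives $(L^TLy_T)_t=0$ for $t\notin T\cup[-\beta,0]$. Thus $\xi_T$ either has finite support or solves a constant-coefficient recurrence for large $|t|$. Being square summable, it decays exponentially. We prove by induction on the rank of $T$ that

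$$\|\xi_T\|_*\lesssim1,\qquad\text{where}\quad\|\xi\|_*=|\xi_0|+\sum_{j\ge0}2^{j/2}\|\xi\|_{2,\,J_j\cup(-J_j)}. \tag{4.2}$$

Note that $\|\xi\|_1\lesssim\|\xi\|_*$, and that the $\ell^2$ norm of $\xi$ on $|t|\ge r$ is $O(r^{-1/2}\|\xi\|_*)$.

Rank zero means that $T$ is empty, and then $\xi_T=s(Z)^{-1}\delta_0$. Otherwise, let $r\ge0$ be minimal such that $T\cap[-r,r]$ has the rank of $T$. The set $T'=T\cap(-r,r)$ has smaller rank, so $\|\xi_{T'}\|_*\lesssim1$. We claim that

$$\|\xi_T-\xi_{T'}\|_2\lesssim(1+r)^{-1/2}. \tag{4.3}$$

Only large $r$ needs attention. Lemma 4.1 gives $p'\in\mathcal N$ vanishing on $T'$ with $[y_{T'}-p']_{(-r,r)}\lesssim1$. The sequence $\varphi=\chi_{r/4}(y_{T'}-p')$ belongs to $Y_T$. By (3.1) and the tail bound for $\xi_{T'}$, we have $\|L\varphi-Ly_{T'}\|_2\lesssim r^{-1/2}$. Since $Y_T\subseteq Y_{T'}$, the point of $LY_T$ nearest to $Ly_{T'}$ is $Ly_T$, and (4.3) follows.

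Let $a\ge j_0$ be minimal with $2^a>r$, and put $J=[-2^{a+2},2^{a+2}]$. By (4.3), the restriction of $\xi_T$ to $J$ has $\|\cdot\|_*$ norm $O(1)$. Lemma 4.1 gives $p\in\mathcal N$ with $[y_T-p]_J\lesssim1$ that vanishes on $T\cap J$, hence on $T$.

Lemma 3.1, applied to $y_T-p$ with $b\to\infty$, shows that $E_j\lesssim1$ for $j\ge a$. Lemma 4.2 improves this to $\sum_{j\ge a}E_j\lesssim1$. The negative half-line is handled by reflection, and (4.2) is proved.

When $T$ is the complement of $S$, we have $R_S\delta_0=s(Z)\xi_T$, so this column has $\ell^1$ norm $O(1)$. Translation gives the same bound for every column, and $R_S$ is symmetric. Lemma 2.1 now yields our first main result.

THEOREM 4.3. *Every real symbol satisfying (1.3) is stable.*

## 5. Unstable symbols.

Instability arises when the blur nearly annihilates a localized signal, except at a few samples of negligible weight. We first turn such a signal into a lower bound, and then construct one whenever (1.3) fails. Complex sequences are allowed in this section.

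On an interval $J$ starting at $t_0$, write $p\in\mathcal N$ as $p_t=\sum_\rho\rho^{-t}P_\rho((t-t_0)/|J|)$, with polynomials $P_\rho$ of degree less than $M$. Summation by parts bounds the cross terms in $\|p\|_{2,J}^2$ by $O(\sum\|P_\rho\|^2)$. For large $|J|$ it follows that

$$\|p\|_{2,J}^2\asymp|J|\sum_\rho\|P_\rho\|^2,\qquad \|p\|_{\infty,J'}\lesssim|J|^{-1/2}\|p\|_{2,J} \tag{5.1}$$

for every interval $J'\supseteq J$ with $|J'|\le3|J|$.

Let $J=[0,h]$ with $h$ large. Call $T\subseteq J$ *independent* if no nonzero polynomial with exponents in $T$ is divisible by $u$. For such a $T$, let $\mathcal S$ be the finite-dimensional space of sequences $x$ with $Ux=0$ off $T$. Each $x\in\mathcal S$ agrees with an element of $\mathcal N$ on either side of $J$. By independence, these two elements are both zero only if $x=0$. Suppose that some nonzero $x\in\mathcal S$ satisfies

$$\sup_{t\notin J}|x_t|\le\Gamma^{-1}h^{-1/2}\|x\|_{2,J},\qquad\Gamma\ge1. \tag{5.2}$$

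For $H\ge2h$, put $O_H=[-H,H]\setminus J$ and

$$\lambda(H)=\min\{\|x\|_{2,O_H}:\ x\in\mathcal S,\ \|x\|_{2,J}=1\}.$$

Independence and (5.1) imply that $\lambda(H)\to\infty$ and $\lambda(2H)\lesssim\lambda(H)$. By (5.2), $\lambda(H)\le(2H/h)^{1/2}/\Gamma$, and in particular $\lambda(2h)\le2$. Repeated doubling therefore produces an $H$ with

$$2\le\lambda(H)\lesssim1,\qquad H\ge2h\Gamma^2.$$

Take a minimizer for this $H$, and let $x_1$ and $x_2$ be its restrictions to $J$ and $O_H$. Then $\|x_1\|_1\lesssim h^{1/2}$, and $\|x_2\|_\infty\lesssim H^{-1/2}$ by (5.1).

Let $V$ consist of the $\ell^2$ sequences that agree on $[-H,H]$ with an element of $\mathcal S$. Then $x_1+x_2\in V$, whereas $\lambda(H)\ge2$ gives

$$\operatorname{dist}(x_1,V)^2\ge\min_{\alpha\ge0}\big((1-\alpha)^2+4\alpha^2\big)=\tfrac45.$$

The space $V$ is defined by the equations $(Ux)_t=0$ for $t\in[-H+M,H]\setminus T$. Let $S$ be this index set shifted by $-M$. Because $U^T=\pm Z^{-M}U$, we have $\ker R_S=s(Z)^{-T}V$. The sequences $v_i=s(Z)^{-T}x_i$ thus satisfy $R_Sv_1=-R_Sv_2$, and

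$$1\lesssim\|R_Sv_1\|_2^2=|\langle R_Sv_2,v_1\rangle|\le\|R_S\|_\infty\|v_2\|_\infty\|v_1\|_1\lesssim\|R_S\|_\infty(h/H)^{1/2}.$$

Taking $n=2H+1$, we obtain the following criterion.

LEMMA 5.1. *If $h$ is large, $T\subseteq[0,h]$ is independent, and (5.2) holds for some nonzero $x\in\mathcal S$, then $\Lambda_n\gtrsim(n/h)^{1/2}$ for some $n\ge h\Gamma^2$. If $\Gamma\gtrsim h^\tau$ with $\tau>0$, then $\Lambda_n\gtrsim n^{\tau/(2\tau+1)}$ for this $n$.*

In both constructions below, $x$ is the sequence of Taylor coefficients of $a(z)/u(z)$, extended by zero to $t<0$. The polynomial $a$ has exponents in $T$, so $x\in\mathcal S$. Let $m_\rho$ be the multiplicity of a zero $\rho$ of $u$, let $m=\max m_\rho$, and let $q$ be a large integer.

For the first construction, let $\omega$ run through the distinct values $\rho^q$, and put

$$n_\omega=\max\{m_\rho:\rho^q=\omega\},\qquad A(z)=\prod_\omega(z-\omega)^{n_\omega}.$$

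A polynomial $B(z^q)$ is divisible by $u$ exactly when $A$ divides $B$. Hence $T=\{0,q,\dots,(\deg A-1)q\}$ is independent, and we take $h=Mq$.

Fix a zero $\zeta$ of $u$, put $\nu=n_{\zeta^q}$, and choose $a(z)=A(z^q)/(z^q-\zeta^q)$. The poles of $a/u$ are simple, with residues $O(q^{\nu-1}\Pi)$, where

$$\Pi=\prod_{\omega\ne\zeta^q}|\zeta^q-\omega|^{n_\omega}.$$

The same bound holds for $x_t$ when $t>h$. On $[0,q)$, the sequence $x$ equals the coefficient sequence of $1/u$ times a number of modulus one. Thus $\|x\|_{2,J}\gtrsim q^{m-1/2}$ by (5.1), and we may take

$$\Gamma\gtrsim q^{m-\nu}/\Pi. \tag{5.3}$$

Suppose that $\zeta=e^{i\theta}$ is not a root of unity. Then $\bar\zeta$ is another zero and $\bar\zeta^q\ne\zeta^q$, so $\Gamma\gtrsim1/|\sin q\theta|$. Dirichlet's approximation theorem gives $\Gamma\gtrsim q$ for infinitely many $q$.

Suppose next that all zeros of $u$ are $Q$th roots of unity, but their multiplicities differ. Choose $\zeta$ with $m_\zeta<m$ and $q\equiv1\pmod Q$. Then $\nu=m_\zeta$, and again $\Gamma\gtrsim q$.

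If (1.3) fails, only one case is left. Here $u=c^m$ with $m\ge2$, and $c=\sum_{j=0}^dc_jz^j$ divides $z^Q-1$ and has at least three nonzero coefficients. We may assume that $Q>d$. For the indices $j$ with $c_j\ne0$, define

$$T_0=\{0\},\qquad T_d=\{d+iQ:0\le i\le m-2\},\qquad T_j=\{j+iqQ:1\le i\le m\}\quad(0<j<d).$$

Let $T$ be their union and $h=(m+1)qQ$. Write a polynomial with exponents in $T$ as

$$a(z)=\sum_jc_j\sum_{t\in T_j}b_tz^t,\qquad\text{and put}\qquad\ell_j(P)=\sum_{t\in T_j}b_tP(t).$$

Then $c^r$ divides $a$ exactly when $\sum_jc_j\ell_j(P)z^j$ vanishes at the zeros of $c$ for every polynomial $P$ of degree less than $r$. This sum has degree at most $d$, so the condition says that $\ell_j(P)$ does not depend on $j$.

To check independence, suppose that $c^m$ divides $a$. The choice $P(t)=\prod_{t'\in T_d}(t-t')$ gives $b_0=0$. All the $\ell_j$ then vanish on polynomials of degree less than $m$. Since $|T_j|\le m$, we get $a=0$.

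Now choose the $b_t$ by Lagrange interpolation, so that $\ell_j(P)=P(0)$ whenever $\deg P<|T_j|$. Then $c^{m-1}$ divides $a$. Moreover, $\ell_j(t^{m-1})=0$ for $j\ne d$, and $\ell_d$ does not depend on $q$. Hence $a/u$ has at most simple poles, with residues independent of $q$, and $x_t=O(1)$ for $t>h$.

On $[0,qQ)$, however, $x$ agrees with the coefficients of the fixed function

$$\Big(c_0+c_d\sum_{t\in T_d}b_tz^t\Big)\Big/u(z).$$

At a zero $\rho$ of $c$, the numerator equals $c_0+c_d\rho^d$. This is nonzero for some $\rho$, because $c$ is not a binomial. There is thus a pole of order $m$, and (5.1) gives $\Gamma\gtrsim q^{m-1}$.

In every case $\Gamma\gtrsim h$ for arbitrarily large $h$. Together with Theorem 4.3, this completes the classification.

THEOREM 5.2. *A real polynomial symbol $k$ is stable if and only if (1.3) holds. If (1.3) fails, then $\Lambda_n\gtrsim n^{1/3}$ for infinitely many $n$.*

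## 6. Three-point blurs and other examples.

Up to scaling, the unstable symmetric blurs of length three have symbols

$$k(z)=1-2z\cos\theta+z^2,\qquad\theta/\pi\ \text{ irrational}. \tag{6.1}$$

We begin with upper bounds, assuming that $|\sin q\theta|\gtrsim q^{-\tau}$ for all $q\ge1$. We treat together the finite problem and the infinite problem with $w_-\le w_t\le w_+=\kappa^2w_-$. Translate the column to be estimated to position $0$. Let $y$ minimize (2.1) with $g=\delta_0$, let $\mathcal E$ be the minimum, and put $x=\delta_0-Ly$. In both problems $y$ decays at least exponentially.

Let $h\ge1$ be the least integer such that the sum of the $w_t$ over $[-h,h]$ is at least $1/h$ after the removal of any one term. Then

$$\mathcal E\lesssim1/h. \tag{6.2}$$

Since $\mathcal E\le1$, we may assume that $h$ is large. By minimality, the sum of the $w_t$ over $(-h,h)$ is $O(1/h)$ once some index $t_1$ is omitted. The equation $LG=\delta_0$ has one bounded solution vanishing for $t<0$ and another vanishing for $t\ge0$. Choosing the one with $G_{t_1}=0$ and inserting $\chi_{h/4}G$ in (2.1) proves (6.2).

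Take the least $a\ge j_0$ with $2^a>h$, and let $J=[-2^{a+2},2^{a+2}]$. By (6.2), $\|Ly\|_{1,J}\lesssim1$. Hence $y_t=\alpha\sin(\theta t+\vartheta)+O(1)$ on $J$, for some $\alpha\ge0$ and $\vartheta$.

Put $r=h$ in the finite problem and $r=h^2w_+$ in the infinite one. In either case $r\ge1/2$. Call $t\in[-h,h]$ exceptional if $|\sin(\theta t+\vartheta)|\le\varepsilon r^{-\tau}$. For a small fixed $\varepsilon$, our assumption on $\theta$ keeps exceptional points more than $8r$ apart. In the finite problem there is thus at most one. In the infinite problem, the $w_t$ at all but one of them sum to at most $w_+h/(4r)=1/(4h)$.

In both problems, the $w_t$ at nonexceptional points sum to at least $1/(2h)$. By (6.2), $y_t=O(1)$ at one such point, so $\alpha\lesssim r^\tau$. Optimality gives $y_t(L^TLy)_t=-w_ty_t^2\le0$ for $t>0$. Lemma 3.1 and (6.2) therefore give

$$E_j\lesssim\min\{r^\tau,\ (2^j/h)^{1/2}\},\qquad j\ge a. \tag{6.3}$$

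In the finite problem, a weighted geometric mean of these two bounds is $2^{j\tau/(2\tau+1)}$. Only indices with $2^j\lesssim n$ occur. Summing on both half-lines, we find that $\Lambda_n\lesssim n^{\tau/(2\tau+1)}$.

In the infinite problem, put $H=w_-^{-1/2}$, so that $\|y\|_2\lesssim Hh^{-1/2}$. Since $L^Tx=wy$,

$$0\le\langle x,L(t^2y)\rangle\le-\|tx\|_2^2+O\big((\|tx\|_2+\|x\|_2)\|y\|_2\big).$$

Thus $\|tx\|_2\lesssim(1+H)h^{-1/2}$. If $H\le1$, this already gives $\|x\|_1\lesssim1$. Otherwise we may replace $2^j$ in (6.3) by $H_j=\min\{2^j,H^22^{-j}\}$. A weighted geometric mean now gives $E_j\lesssim(w_+H_j^2)^{\tau/(4\tau+1)}$, and summation yields $\Theta(\kappa)\lesssim\kappa^{2\tau/(4\tau+1)}$.

Without any Diophantine assumption, the bounds $E_j\lesssim(H_j/h)^{1/2}$ and $h^2w_+\ge1/2$ still give $\Theta(\kappa)\lesssim\kappa^{1/2}$.

We turn to lower bounds, assuming instead that $\phi=|\sin q\theta|\lesssim q^{-\tau}$ for infinitely many $q$. Lemma 5.1 and (5.3) give $\Lambda_n\gtrsim n^{\tau/(2\tau+1)}$ for infinitely many $n$. To treat $\Theta$, put $\ell=q/\phi^2$, let $B$ be a large constant, and choose

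$$w_0=w_q=1/q,\qquad w_t=(B\ell)^{-2}\quad\text{otherwise}.$$

Then $\kappa=Bq^{1/2}\phi^{-2}$. Let $G_t=\sin((t-1)\theta)/\sin\theta$ for $t\ge1$ and $G_t=0$ otherwise, so that $KG=\delta_0$. With $\sigma=\operatorname{sign}\cos q\theta$, define

$$x^*=\phi^{-1}\chi_{B^2\ell}\,(Z^qG-\sigma G).$$

This sequence is $O(1/\phi)$ on $[0,q]$. Its restriction $g$ to $t>q$ is $O(1)$, because $|e^{iq\theta}-\sigma|\le2\phi$. The sequence $x=(I-R)g$ minimizes

$$\|x-g\|_2^2+\sum_t(Kx)_t^2/w_t,$$

and comparison with $x^*$ shows that the minimum is $O(\ell)$, uniformly in $B$.

Let $\psi_t=\chi_{B\ell}(t)\sin\theta t$. Then $L\psi$ vanishes on $[0,q]$, so $\langle g,L\psi\rangle=\langle Kx^*,\psi\rangle=\pm1$. Both $\|L\psi\|_2^2$ and $\sum_{t\ne q}w_t\psi_t^2$ are $O(1/(B\ell))$. Applying the Cauchy–Schwarz inequality to both sides of $\langle Kx,\psi\rangle=\langle x,L\psi\rangle$, we obtain

$$\phi\,|(Kx)_q|=1+O(B^{-1/2}).$$

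Fixing $B$ large gives $\|x\|_\infty\gtrsim1/\phi\gtrsim\kappa^{2\tau/(4\tau+1)}$.

The irrationality exponent $\iota\in[2,\infty]$ of $\theta/\pi$ is one plus the supremum of those $\tau$ for which $|\sin q\theta|\le q^{-\tau}$ infinitely often. In these terms, our upper and lower bounds combine as follows.

THEOREM 6.1. *For the symbol (6.1),*

$$\limsup_{n\to\infty}\frac{\log\Lambda_n}{\log n}=\frac{\iota-1}{2\iota-1},\qquad\limsup_{\kappa\to\infty}\frac{\log\Theta(\kappa)}{\log\kappa}=\frac{2\iota-2}{4\iota-3},$$

*where both values are $1/2$ if $\iota=\infty$. If $\theta/\pi$ is badly approximable, that is, $|\sin q\theta|\gtrsim1/q$, then $\Lambda_n=O(n^{1/3})$ and $\Theta(\kappa)=O(\kappa^{2/5})$.*

Quadratic irrationals are badly approximable, so the exponent in Theorem 5.2 cannot be increased. Almost every $\theta$ has $\iota=2$, and every value in $[2,\infty]$ occurs [4]. The growth exponents of $\Lambda_n$ for unstable symbols therefore fill exactly the interval $[1/3,1/2]$.

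Table 6.1 applies our results to some nonnegative point spread functions. The last row uses the bound $\Gamma\gtrsim q^{m-1}$ from section 5.

TABLE 6.1. *Behavior of $\Lambda_n$. Lower bounds hold for infinitely many $n$.*

| Point spread function | $u(z)$ | $\Lambda_n$ |
|---|---|---|
| uniform, width $Q$ | $(z^Q-1)/(z-1)$ | bounded |
| binomial | $(z+1)^m$ | bounded |
| $(1,2,2,1)$ | $(z+1)(z^2+z+1)$ | bounded |
| $(1,2,2,2,1)$ | $(z+1)^2(z^2+1)$ | $\gtrsim n^{1/3}$ |
| $(2,3,2)$ | $z^2+\frac32z+1$ | $\gtrsim n^{1/3}$ |
| uniform, width $Q\ge3$, applied $m\ge2$ times | $\big((z^Q-1)/(z-1)\big)^m$ | $\gtrsim n^{(m-1)/(2m-1)}$ |

## 7. Conclusions and future work.

For real one-dimensional banded blurs, uniform pixelwise control of the noise-free weighted restoration is decided by the arithmetic condition (1.3). When it holds, no choice of weights or regularization parameter produces more than a bounded overshoot. When it fails, the worst overshoot grows at least like $n^{1/3}$ along a subsequence, although $\|R\|_2\le1$ throughout.

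Our lower bounds on $\Lambda_n$ apply to zero boundary conditions, but we have not proved the upper bounds in that setting. The exact exponents for unstable symbols other than (6.1) are also undetermined. Finally, the results apply row by row to images blurred in one coordinate direction, while general two-dimensional blurs remain to be studied.
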